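# Which Support Regularizers Admit Fast Proximal Gradient Descent?

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularizers that depend only on the support of a code are used to build sparse graphs and other structured sparse models. A few of them are known to allow Nesterov's rate, after an unquantified number of iterations. We determine which ones can be accelerated globally. Let a nondecreasing set function $\phi$ be applied to the support of each row of a matrix, and let the loss be convex and $L$-smooth with initial gap $\Delta$. We prove that finding an $\epsilon$-fixed point of proximal gradient descent takes

$$\Theta\left(\frac{\sqrt{L\Delta}}{\epsilon}\sqrt{1+\frac{\Delta}{\tau+\epsilon^2/L}}\right)$$

gradient queries. Here $\tau$ is the least positive increment of $\phi$ if $\phi$ satisfies Whitney's local submodularity axiom, and $\tau=0$ otherwise. Every support regularizer therefore has complexity either $\Theta(1/\epsilon)$ or $\Theta(1/\epsilon^2)$, and one combinatorial axiom decides which. A single algorithm attains the bound for all $\phi$. The lower bound holds for least squares and for all randomized algorithms.

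## 1 Introduction

Many sparse models penalize the set of nonzero entries of a code. Examples are the $\ell^0$-norm, cardinality constraints, group and covering penalties (Bach, 2010; Huang et al., 2011), and graph cuts (Cevher et al., 2008). The Support Regularized Sparse Graph (SRSG) of Sun and Yang (2024) penalizes the distance between the supports of nearby data points. Its authors optimize one column at a time, which leaves a weighted $\ell^0$ problem, and solve that problem by Fast Proximal Gradient Descent with Support Projection (FPGD-SP). They prove an $O(1/k^2)$ rate from a finite but unquantified iteration $k_0$ onward. Yang and Yu (2019) and Yang and Li (2023) give results of the same kind for separable penalties.

These results leave open whether the support distance itself can be accelerated, and which property of a regularizer makes acceleration possible. The general guarantee for proximal gradient descent (PGD) is $O(L\Delta/\epsilon^2)$. For the $\ell^0$-norm, Lu (2014) bounds the number of support changes and derives unaccelerated rates that involve an instance-dependent margin. Ye and Li (2025) extend this to sparse group penalties. Under cardinality constraints, acceleration has been studied locally (Alcantara and Lee, 2022) or under restricted conditioning (Khanna and Kyrillidis, 2018). The $\epsilon^{-2}$ lower bound of Carmon et al. (2020) needs a nonconvex loss, so it does not apply here. El Halabi et al. (2018) classify combinatorial penalties by the tightness of their convex relaxations. We know of no classification by the complexity of the unrelaxed problem.

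This paper makes three contributions. First, we give an algorithm with a global $O(1/\epsilon)$ bound for every locally submodular regularizer, with no assumption of separability, margin or bounded gradients. Second, we prove a matching lower bound for each individual regularizer. It shows that PGD is optimal whenever local submodularity fails. Third, we apply the algorithm to all columns of a support regularized graph at once, using minimum cuts.

Section 2 sets up the problem, Section 3 states the results, and Section 4 classifies common regularizers. The proofs are in the appendix. We write $[m]=\{1,\dots,m\}$ and $A+a=A\cup\{a\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for linear maps. The support projection $P_Su=u_S$ keeps the entries of $u$ in $S$ and sets the others to zero.

## 2 Preliminaries: Support Regularizers and Their Fixed Points

A *support regularizer* is a nondecreasing function $\phi:2^{[m]}\to[0,\infty]$ with $\phi(\emptyset)=0$ that is finite on at least one singleton. The value $\infty$ encodes constraints. Monotonicity is equivalent to lower semicontinuity of $z\mapsto\phi(\operatorname{supp}z)$. For a non-monotone $\psi$ we use its lower semicontinuous envelope $\phi(A)=\min_{A'\supseteq A}\psi(A')$, which leaves the infimum of the objective unchanged.

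The variable $z\in\mathbb R^{pm}$ is a matrix with rows $z_1,\dots,z_p$, and the objective is

$$F(z)=f(z)+h(z),\qquad h(z)=\Phi(\operatorname{supp}z)=\sum_{t=1}^p\phi(\operatorname{supp}z_t).\tag{1}$$

Here $f$ is convex with $L$-Lipschitz gradient. A starting point $z^0$ is given with $F(z^0)-\inf F\le\Delta$.

Fix $\sigma\in(0,1)$ and the step size $s=\sigma/L$. **All implied constants depend only on $\sigma$.** Minimizing first over the entries and then over the support shows that $\operatorname{prox}_{sh}(u)$ consists of the vectors $P_Su$ with

$$S\in\arg\min_{S'}\ \Phi(S')+\frac1{2s}\|u-P_{S'}u\|^2.\tag{2}$$

**Definition 2.1.** A point $z$ is an *$\epsilon$-fixed point* if $\|z-z^+\|\le s\epsilon$ for some $z^+\in\operatorname{prox}_{sh}(z-s\nabla f(z))$.

This is the usual stopping test of PGD, and the approximate form of $L$-stationarity (Beck and Eldar, 2013). It implies that $F$ has a Fréchet subgradient of norm at most $2\epsilon$ at $z^+$. Criticality alone is too weak a target, since the origin is critical for every $\ell^0$-regularized problem.

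An algorithm knows everything except $f$, and may query $(f(z),\nabla f(z))$ at any points. Let $\mathsf Q_\phi(L,\Delta,\epsilon)$ be the least query budget with which a randomized algorithm finds an $\epsilon$-fixed point with probability at least $1/2$, for all $p$, $f$ and $z^0$ as above.

## 3 Locally Submodular Support Regularizers

**Definition 3.1.** The function $\phi$ is *locally submodular* if, for all $A,a,b$,

$$\phi(A+a)=\phi(A+b)=\phi(A)<\infty\quad\Longrightarrow\quad\phi(A+a+b)=\phi(A).\tag{3}$$

In that case $\tau(\phi)\in(0,\infty]$ is the least positive value of $\phi(A+b)-\phi(A)$ with $\phi(A)<\infty$, or $\infty$ if there is none. If (3) fails, we set $\tau(\phi)=0$.

Condition (3) is one of the matroid rank axioms of Whitney (1935). It says that two coordinates which are free separately are also free together. Every nondecreasing submodular function satisfies it, and so does every strictly increasing function. It is preserved by sums over disjoint ground sets, so $\tau(\Phi)=\tau(\phi)$ in (1). Define

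$$\mathcal R(\tau)=\frac{\sqrt{L\Delta}}{\epsilon}\sqrt{1+\frac{\Delta}{\tau+\epsilon^2/L}}.$$

**Theorem 3.2.** There is $c=c(\sigma)>0$ such that, for every support regularizer $\phi$ and all $\epsilon^2\le cL\Delta$,

$$\mathsf Q_\phi(L,\Delta,\epsilon)=\Theta\big(\mathcal R(\tau(\phi))\big).$$

If $\tau=0$, the complexity is $\Theta(L\Delta/\epsilon^2)$, so convexity of the loss gives no gain. If $\tau>0$ and $\epsilon^2\le L\tau$, it is the smooth convex complexity $\sqrt{L\Delta}/\epsilon$ multiplied by $\sqrt{1+\Delta/\tau}$. This factor is the cost of finding the support, which local analyses leave inside $k_0$. Theorems 3.3 and 3.4 give the two halves of Theorem 3.2.

### 3.1 Fast Descent by Projection onto Flats

Call $S$ a *flat* if $\Phi(S)<\infty$ and $\Phi(S+a)>\Phi(S)$ for all $a\notin S$. Let $\mathcal S(u)$ be an inclusion-maximal minimizer in (2). It is a flat, because adding a coordinate at no cost would give a larger minimizer.

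For $x_0$ supported in $S$, define $\mathcal M_N(x_0,S)=x_N$ by $v_0=0$ and

$$x_k=x_{k-1}-g_{k-1}-b_kv_{k-1},\qquad v_k=v_{k-1}+2g_k/b_k\qquad(1\le k\le N),$$

where $g_k=P_S\nabla f(x_k)/L$ and $b_k=(N-k+1)(N-k+2)(N-k+3)$. This is one gradient step followed by the method of Zhou et al. (2022), a variant of OGM-G (Kim and Fessler, 2021). Algorithm 1 alternates it with proximal steps, in the manner of hard thresholding pursuit (Foucart, 2011). It needs neither $\tau$ nor $\Delta$.

> **Algorithm 1: Fast Descent on Flats**
>
> 1. Set $u=z^0-s\nabla f(z^0)$, $S=\mathcal S(u)$ and $z=P_Su$.
> 2. For $N=1,2,4,\dots$, replace $z$ by $\mathcal M_N(z,S)$, until $\|P_S\nabla f(z)\|\le\epsilon$.
> 3. Set $u=z-s\nabla f(z)$, $S'=\mathcal S(u)$ and $z'=P_{S'}u$.
> 4. If $\|z'-z\|\le s\epsilon$, return $z$. Otherwise set $(z,S)=(z',S')$ and go to step 2.

**Theorem 3.3.** Let $\Phi$ be any support regularizer, not necessarily a sum over rows. Let $\tau=\tau(\Phi)$ and $\epsilon^2\le L\Delta$. Algorithm 1 returns an $\epsilon$-fixed point after $O(\mathcal R(\tau))$ queries and $O(1+\Delta/(\tau+\epsilon^2/L))$ proximal steps.

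If $\tau>0$ and $f$ is $(L/\kappa)$-strongly convex, then fixing $N=\lceil\sqrt{3\kappa}\rceil$ in step 2 gives $O\big((1+\Delta/\tau)\sqrt\kappa\log(2L\Delta/\epsilon^2)\big)$ queries.

**Key Idea in the Proof of Theorem 3.3.** Under (3), two distinct flats cannot both cost the same as their intersection. A change of flat therefore either adds coordinates that cost at least $\tau$, which requires a long step, or drops coordinates that cost at least $\tau$. In both cases the objective falls by $\Omega(\tau)$. This extends the counting argument of Lu (2014). The work on each flat is proportional to the square root of the decrease obtained there, and Cauchy–Schwarz gives the total.

### 3.2 Lower Bound for Randomized Algorithms

**Theorem 3.4.** For every support regularizer $\phi$ and all $\epsilon^2\le cL\Delta$, we have $\mathsf Q_\phi=\Omega(\mathcal R(\tau(\phi)))$, even for losses $f(z)=\|x-Xz\|^2$. If $\tau(\phi)=0$, the hard losses have condition number $O(1)$.

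For well-conditioned least squares, axiom (3) thus separates $O(\log(1/\epsilon))$ from $\Omega(1/\epsilon^2)$ queries.

**Key Idea in the Proof of Theorem 3.4.** An increment $\tau$ makes one coordinate behave as a switch with threshold of order $\sqrt{\tau/L}$. A violation of (3) gives a switch with an *arbitrarily small* threshold, because $b$ can enter for free only by displacing $a$, whose size we choose. We build a convex quadratic in which each switch, once on, forces the next one on. Consecutive switches are separated by quadratic chains that delay the signal, a device used for min-max problems by Li et al. (2021) and Zhang et al. (2021).

Such constructions are usually hidden by a random rotation, but a rotation would destroy the regularizer. We instead hide each coordinate among many decoys and add a small Gaussian matrix to the Hessian. The analysis of this step follows the truncated-likelihood approach of Simchowitz et al. (2018).

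### 3.3 Time Complexity of Building a Support Regularized Graph Jointly

Let $\Gamma$ be the adjacency matrix of the nearest neighbor graph of data $X\in\mathbb R^{d\times n}$, and let $A_t$ be the support of row $t$ of the code matrix $Z$. Exchanging the order of summation in the SRSG regularizer turns it into

$$\sum_t\operatorname{cut}_t(A_t),\qquad \operatorname{cut}_t(A)=\sum_{i,j\ne t}\Gamma_{ij}\,|1_A(i)-1_A(j)|.$$

With the zero diagonal and an added term $\lambda\|Z\|_0$, the envelope of the penalty on row $t$ is

$$\phi_t(A)=\min\{\gamma\operatorname{cut}_t(A')+\lambda|A'|:\ A\subseteq A'\subseteq[n]\setminus\{t\}\}.$$

The original model has $\lambda=0$. Its envelope vanishes on all admissible supports, because a full row has no cut, so its infimum is that of plain least squares. We therefore take $\lambda>0$.

Each $\phi_t$ is submodular: if $A_1'$ and $A_2'$ attain $\phi_t(A_1)$ and $\phi_t(A_2)$, their union and intersection are feasible for $A_1\cup A_2$ and $A_1\cap A_2$. If $\gamma$ and $\lambda$ are integer multiples of $\tau_0$, the sum of the $\phi_t$ thus has $\tau\ge\tau_0$. On row $t$, the set $\mathcal S(u)$ is the largest minimizer of

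$$\gamma\operatorname{cut}_t(A)+\lambda|A|+\frac1{2s}\sum_{i\notin A}u_{ti}^2,\qquad A\subseteq[n]\setminus\{t\}.$$

This is a minimum cut problem; see Kyrillidis et al. (2015) for proximal steps of this type. For $f(Z)=\|X-XZ\|_F^2$, Algorithm 1 uses $O(\sqrt{L\Delta(1+\Delta/\tau_0)}/\epsilon)$ gradients of cost $O(dn^2)$ each. It solves $O(n(1+\Delta/\tau_0))$ minimum cuts, a number independent of $\epsilon$.

## 4 Results for Specific Regularizers

Table 1 applies Definition 3.1 to common choices, with $\lambda>0$ and $1\le q<m$.

**Table 1:** Complexity as $\epsilon\to0$ with the other parameters fixed.

| $\phi(A)$ | $\tau(\phi)$ | Queries |
|---|---|---|
| $\lambda\lvert A\rvert$ or $\lambda\lvert A\rvert^2$ | $\lambda$ | $\Theta(1/\epsilon)$ |
| $\gamma\sum_{t\in A}\max(c_t,0)$, the FPGD-SP penalty | $\gamma\min_{c_t>0}c_t$ | $\Theta(1/\epsilon)$ |
| Support distance plus $\ell^0$ (Section 3.3) | $\ge\tau_0$ | $\Theta(1/\epsilon)$ |
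| $\lambda\times$ number of groups that meet $A$ | $\ge\lambda$ | $\Theta(1/\epsilon)$ |
| $\lambda\times$ fewest of the groups $\{1,2\},\{2,3\}$ that cover $A$ | $0$ | $\Theta(1/\epsilon^2)$ |
| $\lambda\max(\lvert A\rvert-q,0)$ | $0$ | $\Theta(1/\epsilon^2)$ |
| Constraint $\lvert A\rvert\le q$ | $0$ | $\Theta(1/\epsilon^2)$ |

Axiom (3) fails at $A=\{2\}$ for the covering penalty, and at $|A|=q-1$ in the last two rows. The penalty $\lambda|A|^2$ shows that full submodularity is not necessary. The construction also covers a single global constraint.

**Corollary 4.1.** For least squares subject to $\|z\|_0\le k$, with $k$ and the dimension unrestricted and $\epsilon^2\le cL\Delta$, finding an $\epsilon$-fixed point takes $\Theta(L\Delta/\epsilon^2)$ queries. Iterative hard thresholding is therefore optimal for this task.

## 5 Conclusion

A support regularizer admits global acceleration exactly when it is locally submodular, and its least positive increment then determines the complexity up to a constant. The lower bounds are dimension-free statements: they use many rows, a nonzero starting point and a general design matrix. They do not rule out faster methods in a fixed dimension, or for the particular loss $\|X-XZ\|_F^2$.

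## Appendix A: Proofs and Auxiliary Results

### A.1 Proof of Theorem 3.3

**Lemma A.1.** Let $\Phi$ be locally submodular. If flats $S,S'$ satisfy $\Phi(S)=\Phi(S')=\Phi(S\cap S')$, then $S=S'$.

*Proof.* Let $I=S\cap S'$. We show by induction on $|Y|$ that $\Phi(I\cup Y)=\Phi(I)$ for all $Y\subseteq(S\cup S')\setminus I$. For $|Y|\le1$ this follows from monotonicity. Otherwise pick distinct $a,b\in Y$ and apply (3) to $I\cup(Y\setminus\{a,b\})$. Hence $\Phi(S\cup S')=\Phi(S)=\Phi(S')$, and both flats equal $S\cup S'$. ∎

The next lemma is the estimate of Zhou et al. (2022), expressed through the decrease actually achieved.

**Lemma A.2.** The point $x_N=\mathcal M_N(x_0,S)$ satisfies $f(x_0)-f(x_N)\ge\frac{N^2}{6L}\|P_S\nabla f(x_N)\|^2$.

*Proof.* Restrict $f$ to vectors supported in $S$ and divide it by $L$. Put $y_k=x_k-g_k$ and $f_k=f(x_k)-\frac12\|g_k\|^2$. The standard inequality

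$$f(x_i)\ge f(x_k)+\langle g_k,x_i-x_k\rangle+\tfrac12\|g_i-g_k\|^2$$

becomes $f_i-f_k\ge\langle g_k,y_i-y_k\rangle$.

Write $j=N-k$ and $\omega_k=1/((j+1)(j+2))$. Then $\omega_{k-1}=(j+1)/b_k$ and $\omega_k-\omega_{k-1}=2/b_k$. For $k=1,\dots,N$, add the inequality for $i=k-1$ with weight $\omega_{k-1}$ and the one for $i=N$ with weight $2/b_k$. Since $y_{k-1}-y_k=g_k+b_kv_{k-1}$, summation by parts gives

$$\omega_0(f_0-f_N)\ge\sum_{k=1}^N\langle\omega_{k-1}g_k-v_{k-1},\ g_k+b_kv_{k-1}\rangle.$$

Let $a_k=jb_k/4$, so that $a_{k-1}=a_k+b_k$. By expansion, the $k$-th term equals

$$a_k\|v_k\|^2-a_{k-1}\|v_{k-1}\|^2+\|g_k\|^2/b_k.$$

As $a_N=0$, $v_0=0$ and $b_N=6$, the sum is at least $\|g_N\|^2/6$. Hence

$$f(x_0)-f(x_N)\ge\frac{(N+1)(N+2)-3}{6}\|g_N\|^2\ge\frac{N^2}6\|g_N\|^2.\qquad∎$$

*Proof of Theorem 3.3.* Define $\Psi(z,S)=f(z)+\Phi(S)$. It is at least $\inf F$ whenever $\operatorname{supp}z\subseteq S$. Consider a proximal step from such a pair, and write $g=\nabla f(z)$, $\xi=z'-z$ and $D=\Psi(z,S)-\Psi(z',S')$. Comparing $S'$ with $S$ in (2), and using $\|u-P_Su\|\le\|u-z\|$, gives

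$$\Phi(S')+\langle g,\xi\rangle+\|\xi\|^2/(2s)\le\Phi(S).$$

By smoothness,

$$D\ge\frac{1-\sigma}{2s}\|\xi\|^2.\tag{4}$$

In particular $\Psi\le F(z^0)$ after step 1. By Lemma A.2, step 2 does not increase $\Psi$, so the total decrease is at most $\Delta$.

Suppose that step 4 does not return. Then $\|\xi\|>s\epsilon$, so $D\ge\sigma(1-\sigma)\epsilon^2/(2L)$. Also $S'\ne S$, since otherwise $\xi=-sg_S$. If $\tau>0$, put $I=S\cap S'$. Lemma A.1 leaves two cases.

- Suppose $\Phi(S')\ge\Phi(I)+\tau$. Comparing $S'$ with $I$ in (2) gives $\|\xi\|^2\ge\|u_{S'\setminus S}\|^2\ge2s\tau$. By (4), $D\ge(1-\sigma)\tau$.
- Suppose $\Phi(S')=\Phi(I)\le\Phi(S)-\tau$. We have
$$\langle g,\xi\rangle=\langle g_S,\xi_S\rangle-s\|g_{S'\setminus S}\|^2\le\epsilon\|\xi\|\le\|\xi\|^2/s,$$
so $D\ge\tau-3\|\xi\|^2/(2s)$. Together with (4), this gives $D\ge(1-\sigma)\tau/4$.

If $\tau=\infty$, neither case can occur. The number of passes through steps 2–4 is therefore $J=O(1+\Delta/(\tau+\epsilon^2/L))$.

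In pass $j$, let step 2 end with $N=N_j$ and decrease $f$ by $\Delta_j$. The pass uses at most $4N_j$ queries. If $N_j>1$, the run of length $N_j/2$ failed the test, so $\Delta_j\ge N_j^2\epsilon^2/(24L)$ by Lemma A.2. The same estimate shows that step 2 terminates. By Cauchy–Schwarz, the total number of queries is at most

$$1+4J+20\sqrt{JL\Delta}/\epsilon.$$

This is $O(\mathcal R(\tau))$ because $J=O(L\Delta/\epsilon^2)$.

In the strongly convex case, let $G(x)$ be the gap between $f(x)$ and the minimum of $f$ over vectors supported in $S$. Then $G\le\Delta$ at the start of a pass, and $2LG/\kappa\le\|P_S\nabla f\|^2\le2LG$. By Lemma A.2, each run with $N^2\ge3\kappa$ halves $G$. So each pass needs $O(\log(2L\Delta/\epsilon^2))$ runs. ∎

### A.2 Proof of Theorem 3.4

Since $h$ is scale invariant, we may rescale $z$ so that $L=1$ and $s=\sigma$. Fix integers $M\ge2$, $N\ge1$ and a scale $\theta>0$. Set

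$$\nu=\frac{s^2}{128},\qquad\beta_0=\frac{s\theta}{16},\qquad\zeta=\frac{24\beta_0}{\nu^2},\qquad\mu=\Big(\frac{\nu}{15N}\Big)^2,\qquad c_1=\frac{s\nu}{90},\qquad C_1=\frac{\zeta^2}{\theta^2}.$$

Until the final step we assume

$$\epsilon\le c_1\theta/N=s\theta\sqrt\mu/6.\tag{5}$$

**Step 1: a quadratic on a path.** The path has $M$ *switch* variables $q_1,\dots,q_M$. Between $q_j$ and $q_{j+1}$ lie *wire* variables $y_{j,0},\dots,y_{j,N}$. There are $T=M+(M-1)(N+1)$ nodes, and node $T$ is $q_M$. Define

$$W_j=\Big(q_j-\frac{y_{j,0}}{\sqrt N}\Big)^2+\sum_{l=1}^N(y_{j,l}-y_{j,l-1})^2+\Big(\frac{y_{j,N}}{\sqrt N}-q_{j+1}\Big)^2,$$

$$E=\frac1{48}\Big[(q_1-\zeta)^2+\nu^2\sum_{j=1}^M(q_j-\zeta)^2+3\sum_{j<M}W_j\Big].$$

Write $E(w)=\frac12w^\top Kw-\beta^\top w+E(0)$. The matrix $K$ is tridiagonal. The vector $\beta$ vanishes on wires and equals $\beta_0$ on every switch except the first. The minimum of $W_j$ over its wire variables is $(q_j-q_{j+1})^2/3$. Eliminating the wires therefore gives

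$$\bar E(q)=\frac1{48}\sum_{j=1}^M\big[(q_j-q_{j-1})^2+\nu^2(q_j-\zeta)^2\big],\qquad q_0:=\zeta.\tag{6}$$

**Lemma A.3.**

(a) $\mu I\preceq K\preceq\frac58I$ and $\beta^\top K^{-1}\beta\le C_1M\theta^2$.

(b) Let $D$ be a nonempty set of switches whose first element is $q_j$, and let $w^D$ minimize $E$ subject to $w_D=0$. Then $|\partial_{q_j}E(w^D)|\ge4\theta/s$.

*Proof.* (a) Each variable occurs in at most two squared differences, so $K\preceq\frac18(4+\nu^2/3)I$. Cauchy–Schwarz gives $y_{j,l}^2\le3N(q_j^2+W_j)$. Hence

$$\|w\|^2\le7N^2\Big(\sum_jq_j^2+\sum_jW_j\Big)\le168N^2\nu^{-2}\,w^\top Kw.$$

Finally, $E\ge0$ gives $\beta^\top K^{-1}\beta\le2E(0)\le M\zeta^2$.

(b) It suffices to work with $\bar E$. Replacing $q$ by $|q|$ does not increase (6), so the constrained minimizer is nonnegative. Let $2\sinh(\alpha/2)=\nu$. The stationarity equations at $i<j$ have the solution $q_i=\zeta(1-\sinh(i\alpha)/\sinh(j\alpha))$. Thus $q_{j-1}\ge\zeta(1-e^{-\alpha})\ge\zeta\nu/2$, and

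$$-\partial_{q_j}\bar E\ge q_{j-1}/24\ge\zeta\nu/48=4\theta/s.\qquad∎$$

We also use a *switch-free variant*. It has $M=2$ and the same $K$, but $\beta=\theta e_1$, and all its nodes count as wires. Inverting the $2\times2$ Hessian of (6) gives

$$(K^{-1})_{11}\le24,\qquad(K^{-1})_{1T}\ge12,\qquad(K^{-1})_{TT}\le48.\tag{7}$$

So Lemma A.3(a) holds for this variant too.

**Step 2: rows that act as wires and switches.** Each row has one *live* coordinate, whose displacement from $z^0$ we denote by $w$. Every other coordinate $e$ is an *anchor*, and enters the loss only through $\frac12(z_e-z_e^0)^2$. Let $B$ be sufficiently large in terms of $\phi,s,\theta,M,N$. We use three kinds of rows.

- *Wire row.* Choose $b$ with $\phi(\{b\})<\infty$. The row of $z^0$ is $Be_b$.
- *Switch row of type I.* It requires $\phi(A+b)=\phi(A)+\theta^2/2<\infty$. The row of $z^0$ is $B1_A$.
- *Switch row of type II.* It requires $\phi(A+a)=\phi(A+b)=\phi(A)<\infty$ and $\phi(A+a+b)\ge\phi(A)+\theta^2/s$. The row of $z^0$ is $B1_A+\theta e_a$.

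In each case $b$ is the live coordinate. If $0<\tau<\infty$, type I exists with $\theta=\sqrt{2\tau}$. If $\tau=0$, type II exists for every sufficiently small $\theta$.

For a row, let $\rho$ be the sum of its anchor terms plus the change of its penalty relative to $z^0$. At an $\epsilon$-fixed point $z$, put $g=\nabla f(z)$ and $u=z-sg$, and let $S$ be a minimizer in (2) that witnesses Definition 2.1. Since $s<1$,

$$\|g_S\|^2+\|z_{S^c}\|^2\le\epsilon^2.\tag{8}$$

Call a row *on* if its live coordinate lies in $S$, and *off* otherwise.

**Lemma A.4.**

(a) At every point, $\rho\ge\frac{\theta^2}2 1_{w\ne0}$ on switch rows and $\rho\ge-\frac\mu8w^2$ on wire rows.

At an $\epsilon$-fixed point, the following also hold.

(b) A switch row that is on has $|w|\ge s\theta/2$.

(c) A switch row that is off has $|g_b|\le2\theta/s$.

(d) A wire row that is off has $|w|\ge B/2$ and $|g_b|\le\frac\mu8|w|$.

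*Proof.* (a) In a switch row, if an entry in $A$ vanishes, then $\rho\ge B^2/2-\phi(A)\ge\theta^2/2$. Otherwise $\rho\ge0$. If moreover $w\ne0$, then either the penalty has risen by at least $\theta^2/2$, or the row has type II and $z_a=0$, which costs $\theta^2/2$. In a wire row, $\rho\ge0$ unless $w=-B$, and then $\rho\ge-\phi(\{b\})\ge-\mu B^2/8$.

(b, c) An anchor has $u_e=(1-s)z_e+sz_e^0$. By (8), it satisfies $sz_e^0-\epsilon\le u_e\le z_e^0+\epsilon$. The anchors with $z_e^0=0$ have $\sum u_e^2\le\epsilon^2$.

The part $Y$ of $S$ in a switch row minimizes

$$c(Y)=2s(\phi(Y)-\phi(A))+\sum_{e\notin Y}u_e^2,$$

where $e$ ranges over the row. Put $\vartheta=\sqrt s\,\theta$ for type I and $\vartheta=u_a$ for type II, so that $s\theta-\epsilon\le\vartheta\le\theta+\epsilon$. Comparing $Y$ with the initial support and with $A+b$ gives

$$c(Y)\le\min(u_b^2,\vartheta^2)+\epsilon^2.$$

For large $B$ this forces $A\subseteq Y$.

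If $b\in Y$, then $c(Y)\ge\vartheta^2$. This is immediate for type I. For type II, either $a\notin Y$ or $c(Y)\ge2\theta^2\ge\vartheta^2$. Hence $|u_b|\ge\vartheta-\epsilon$ and $|w|\ge s\theta-3\epsilon\ge s\theta/2$.

If $b\notin Y$, then $c(Y)\ge u_b^2$. Hence $|u_b|\le\theta+2\epsilon$ and $s|g_b|\le\theta+3\epsilon\le2\theta$.

(d) Comparison with $\{b\}$ gives $u_b^2\le2s\phi(\{b\})+\epsilon^2$, and (8) gives $|z_b|\le\epsilon$. So $|g_b|$ is bounded independently of $B$, while $|w|\ge B-\epsilon$. ∎

**Step 3: placing the path among decoys.** Give node $i$ a pool $I_i$ of rows of its own kind, with $|I_1|=1$ and $|I_i|=n$ for $i\ge2$. There are $p=1+(T-1)n$ rows, and $w\in\mathbb R^p$ now collects their live displacements. Choose $t_i\in I_i$ for each $i$, and call the other rows *decoys*. Put

$$U_t=[e_{t_1},\dots,e_{t_T}],\qquad V=K-\tfrac12I,\qquad H_t=\tfrac12I+U_tVU_t^\top.$$

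Let $\hat\beta$ equal $\beta_i$ on all of $I_i$. Set $R=3(\|\beta\|+\theta)/\mu$ and $\delta=\epsilon/R\le\mu/4$. For a symmetric $H$ with $\|H-H_t\|\le\delta$, define

$$f(z)=\tfrac12w^\top Hw-\hat\beta^\top w+\tfrac12\sum_{e\text{ anchor}}(z_e-z_e^0)^2+\|\hat\beta\|^2/\mu.\tag{9}$$

The Hessian lies between $\frac34\mu I$ and $I$, and $f\ge0$. So $f$ is a least-squares loss. Neither $z^0$ nor $\hat\beta$ depends on $t$, so one query to $f$ is determined by one product with $H$. The numbers $R$, $\delta$ and $B$ do not depend on $n$.

**Lemma A.5.** The instance (9) has $F(z^0)-\inf F\le C_1M\theta^2$. Every $\epsilon$-fixed point has $\|w\|\le R$ and $|w_{t_T}|\ge s\theta/2$.

*Proof. The gap.* By Lemma A.4(a),

$$F(z)-F(z^0)\ge\tfrac14w^\top H_tw-\hat\beta^\top w+\tfrac{\theta^2}2\,\#\{\text{switch rows with }w\ne0\}.\tag{10}$$

A nonzero decoy switch contributes $w^2/8-\beta_0w+\theta^2/2\ge0$, and a decoy wire contributes $w^2/8\ge0$. The path contributes at least $-\beta^\top K^{-1}\beta\ge-C_1M\theta^2$.

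*The norm.* On live coordinates $Hw=g+\hat\beta$. We split $w^\top Hw$ by rows.

- The off switch rows contribute at most $\epsilon\|Hw\|\le\epsilon\|w\|$, by (8).
- The terms $w_ig_i$ of the on rows total at most $\epsilon\|w\|$, by (8).
- The terms $w_ig_i$ of the off wire rows total at most $\frac\mu8\|w\|^2\le\frac18w^\top H_tw$.
- The remaining terms $w_i\hat\beta_i$ on the path total at most $\|\beta\|\|w\|$.
- A decoy switch that is on has $\beta_0|w_i|\le w_i^2/8$ by Lemma A.4(b). These terms total at most $\frac14w^\top H_tw$.

Since $w^\top Hw\ge\frac34w^\top H_tw$, we obtain $\frac38\mu\|w\|^2\le(\|\beta\|+2\epsilon)\|w\|$. Thus $\|w\|\le R$. Taking $B>2R$, Lemma A.4(d) shows that no wire row is off.

*The last node.* Let $D$ be the set of path nodes that are off. All of them are switches. Let $w'$ be $U_t^\top w$ with its entries in $D$ set to zero. By (8) and $\delta R=\epsilon$,

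$$\|Kw'-\beta-U_t^\top g\|\le2\epsilon,$$

where $g$ is restricted to live coordinates. So $Kw'-\beta$ has norm at most $3\epsilon$ outside $D$.

Let $w^D$ minimize $\frac12w^\top Kw-\beta^\top w$ subject to $w_D=0$, and put $\xi=w'-w^D$. Then $\xi^\top K\xi\le3\epsilon\|\xi\|$, and (5) gives

$$\|K\xi\|\le(\xi^\top K\xi)^{1/2}\le3\epsilon/\sqrt\mu\le\theta/2.\tag{11}$$

If $D\ne\emptyset$, Lemma A.3(b) shows that its first switch has $|g_b|\ge4\theta/s-\theta/2-2\epsilon>2\theta/s$. This contradicts Lemma A.4(c). So node $T$ is on, and Lemma A.4(b) applies.

In the switch-free variant, $D=\emptyset$, and (7) and (11) give $w_{t_T}\ge12\theta-\sqrt{48}\,\theta/2\ge s\theta/2$. ∎

**Step 4: the last node cannot be found early.** Draw each $t_i$ independently and uniformly from $I_i$. Let $G$ be an independent $p\times p$ standard Gaussian matrix, and set

$$H=H_t+\frac{\delta}{4\sqrt p}\cdot\frac{G+G^\top}{\sqrt2}.$$

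Since $\|G\|/\sqrt p\to2$ in probability, $\|H-H_t\|\le\delta$ with probability tending to $1$ as $n\to\infty$.

**Lemma A.6.** Suppose a deterministic algorithm makes $T-2$ adaptive products with $H$ and outputs $w$. For every $\eta>0$, the probability that $|w_{t_T}|>\eta\|w\|$ tends to $0$ as $n\to\infty$, uniformly over algorithms.

*Proof.* By Gram–Schmidt, we may assume that the algorithm picks orthonormal $v_1,\dots,v_{T-1}$, where $v_k$ depends only on $Hv_1,\dots,Hv_{k-1}$, and that $w$ lies in their span. Put

$$X_k=p\sum_{i>k}v_k(t_i)^2.$$

We prove by induction that every $X_k$ is bounded in probability, uniformly in $n$ and the algorithm. The lemma then follows from $w_{t_T}^2\le\|w\|^2\sum_{k<T}X_k/p$.

Assume the claim for all $l<k$, and fix $\eta'>0$. Choose $\Lambda$ so that, with probability at least $1-\eta'$, we have $X_l\le\Lambda$ for all $l<k$. Let $\mathsf P$ denote the true experiment. Let $\mathsf P'$ denote the experiment in which $V$ is replaced by its leading $k\times k$ block $V'$, padded with zeros.

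Since $V$ is tridiagonal, $V-V'$ is supported on rows and columns $i\ge k$. Also $\|V-V'\|\le1$. Hence

$$\|U_t(V-V')U_t^\top v_l\|^2\le X_l/p\qquad(l<k).\tag{12}$$

Let $\Pi_l$ project onto the orthogonal complement of $v_1,\dots,v_{l-1}$. By symmetry of $H$, the only new information in the $l$-th answer is $\Pi_lHv_l$. Given $t$ and the earlier answers, this vector is Gaussian with mean $\Pi_lH_tv_l$ and covariance

$$\frac{\delta^2}{16p}(\Pi_l+v_lv_l^\top).$$

Indeed, by orthogonal invariance and induction on $l$, the compression of the noise to the range of $\Pi_l$ remains an independent matrix from the Gaussian orthogonal ensemble. The same holds under $\mathsf P'$, with $V'$ in the mean. By (12), the Kullback–Leibler divergence between the two conditional laws is at most $8X_l/\delta^2$.

Record $t$ and the first $k-1$ answers, but stop before answering any query with $X_l>\Lambda$. This stopping rule depends only on what is already recorded. By the chain rule, the divergence between the two laws of the record is at most $8T\Lambda/\delta^2$.

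Let $\mathcal E$ be the event that no stop occurs and $X_k>\Lambda'$. It is determined by the record. In the unstopped experiment $\mathsf P'$, the vector $v_k$ is independent of $t_{k+1},\dots,t_T$. So $X_k$ has mean at most $p/n\le T$, and $\mathsf P'(\mathcal E)\le T/\Lambda'$. The data processing inequality gives

$$\mathsf P(\mathcal E)\log(\Lambda'/T)\le8T\Lambda/\delta^2+\log2.$$

For $\Lambda'$ large, independently of $n$, we get $\mathsf P(X_k>\Lambda')\le2\eta'$. ∎

**Step 5: choice of parameters.** We now drop (5). Let $r\ge1$ be an integer with $\epsilon/\sqrt r\le c_1\theta/N$. On disjoint rows, take $r$ independent copies of (9), each built for accuracy $\epsilon/\sqrt r$. The gap is at most $C_1rM\theta^2$.

An $\epsilon$-fixed point restricts to an $(\epsilon/\sqrt r)$-fixed point of some copy. For each copy, condition on the other copies and on the random choices of the algorithm, and apply Lemmas A.5 and A.6. By a union bound, any algorithm with at most $T-2$ queries succeeds with probability tending to $0$ as $n\to\infty$. Since $T-2\ge MN/2$,

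$$\mathsf Q_\phi\ge MN/2\quad\text{whenever}\quad M\ge2,\quad C_1rM\theta^2\le\Delta,\quad N\epsilon\le c_1\theta\sqrt r,$$

provided that the required rows exist. Put $C_2=4C_1/c_1^2$, and assume $\epsilon^2\le\Delta/(2C_2)$.

Suppose first that $\Delta\le C_2(\tau+\epsilon^2)$. Use the switch-free variant with $r=1$, $\theta^2=\Delta/(2C_1)$ and $N=\lfloor c_1\theta/\epsilon\rfloor\ge1$. This gives $\mathsf Q_\phi=\Omega(\sqrt\Delta/\epsilon)=\Omega(\mathcal R(\tau))$.

Otherwise $\tau<\infty$ and $\mathcal R(\tau)=O\big(\Delta/(\epsilon\sqrt{\tau+\epsilon^2})\big)$. If $\tau>0$, use type I rows with $\theta=\sqrt{2\tau}$. If $\tau=0$, use type II rows with a sufficiently small $\theta\le\epsilon$. Set $M=\lfloor\Delta/(C_1r\theta^2)\rfloor$, with $r$ and $N$ as follows.

- If $c_1\theta\ge\epsilon$, take $r=1$ and $N=\lfloor c_1\theta/\epsilon\rfloor$. Then $\theta^2=2\tau$ and $MN=\Omega(\Delta/(\epsilon\sqrt\tau))$.
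- If $c_1\theta<\epsilon$, take $N=1$ and $r=\lceil\epsilon^2/(c_1\theta)^2\rceil$. Then $r\theta^2\le2\epsilon^2/c_1^2$ and $MN=\Omega(\Delta/\epsilon^2)$.

In both cases $M\ge2$ and $MN=\Omega(\mathcal R(\tau))$. When $\tau=0$ we are always in the last case, so $N=1$ and the condition number is $O(1)$. This proves Theorem 3.4. ∎

**Remark A.7.** The induction in Lemma A.6 needs a pool size that is a tower function of $T$. For deterministic algorithms, $n=\lceil4T^2/\delta^2\rceil$ suffices, by a version of the resisting oracle of Nemirovski and Yudin (1983).

Put $u_1=e_{t_1}$, and count the output as the last of $v_1,\dots,v_{T-1}$. After seeing $v_k$, choose $t_{k+1}\in I_{k+1}$ so that the projection of $e_{t_{k+1}}$ onto $\operatorname{span}(v_1,\dots,v_k,u_1,\dots,u_k)$ has squared norm at most $2T/n$. Let $u_{k+1}$ be the normalized orthogonal component. With $U=[u_1,\dots,u_T]$ and $H=\frac12I+UVU^\top$, the product $Hv_k$ involves only $u_1,\dots,u_{k+1}$. Moreover $\|H-H_t\|\le\|U-U_t\|\le2T/\sqrt n\le\delta$. The output is orthogonal to $u_T$, so $\|w\|\le R$ implies $|w_{t_T}|\le\delta R<s\theta/2$. By Lemma A.5 it is not a fixed point of the required accuracy.

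### A.3 Proof of Corollary 4.1

The upper bound for iterative hard thresholding follows from (4). For the lower bound, build (9) for the constraint $|A|\le1$ with $m=2$, taking $N=r=1$, $\theta=\epsilon/c_1$ and $M=\lfloor\Delta/(C_1\theta^2)\rfloor$. Then replace the row constraints by $\|z\|_0\le p$. It suffices to check that Lemma A.5 still holds.

Since $|\operatorname{supp}z^0|=p$, the number of nonzero switches is at most the number of vanishing coordinates of $\operatorname{supp}z^0$. Such a coordinate costs $\theta^2/2$ if it is an anchor, and has $\mu w^2/8\ge\theta^2/2$ if it is a wire. So (10) holds.

At a fixed point we may take $S$ to index the $p$ largest entries of $|u|$. If a live coordinate is off, then $S$ contains an anchor, so $|u_b|\le\theta+\epsilon$. This gives Lemma A.4(c) and (d). If some anchor with $z_e^0=\theta$ lies outside $S$, every switch that is on has $|u_b|\ge s\theta-\epsilon$. This gives Lemma A.4(b).

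In the remaining case, the number of on switches is at most the number of off wires, which is at most $4\|w\|^2/B^2$. In the norm estimate, the on decoys then contribute at most $2\beta_0\|w\|^2/B\le\frac14w^\top H_tw$. So again $\|w\|\le R$. Hence no wire is off, no switch is on, and Lemma A.4(b) holds vacuously. The rest of the proof of Lemma A.5 is unchanged, and Lemma A.6 gives $\Omega(M)=\Omega(\Delta/\epsilon^2)$. ∎
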